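# When the Debiased LASSO Fails for Time Series, and How to Repair It

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent Gaussian samples, a regression coefficient admits a root-$n$ confidence interval as soon as *either* the parameter vector *or* the relevant row of the precision matrix is sparse. For vector autoregressions, the existing theory of debiasing restricts both. We show that the standard estimator needs the second restriction, but the statistical problem does not.

We first derive the exact first-order bias of the debiased LASSO in a stationary Gaussian time series. It is a weighted sum of *lagged degrees of freedom*. It is negligible when both vectors have sparsity $o(\sqrt n)$, and this threshold is sharp. Beyond it, the usual test can reject a true Granger null with probability tending to one, even if the precision matrix is known.

We then introduce *whitened debiasing*, which reweights frequencies inside the LASSO so that the lagged degrees of freedom cancel. The resulting estimator is asymptotically normal whenever one of the two vectors has sparsity $o(\sqrt n/\log p)$. The other may be completely dense. This matches the optimal condition for independent data.

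## 1 Introduction

Large autoregressions are used in economics, genomics and neuroscience to decide whether one series helps to predict another. The number of candidate predictors often exceeds the length of the record. In addition, each response reappears as a covariate at later times, so the design is correlated with the noise.

Consider the Gaussian $\mathsf{VAR}(d)$ model

$$z_t=\sum_{\ell=1}^d A^{(\ell)}z_{t-\ell}+\zeta_t\in\mathbb R^p,\qquad \zeta_t\overset{\rm iid}{\sim}\mathsf N(0,\Sigma_\zeta).\tag{1}$$

Fix an equation $i$. Put $y_t=z_{t+d,i}$ and $x_t=(z_{t+d-1},\dots,z_t)\in\mathbb R^q$, where $q=dp$. Then $n$ observations give the regression $y=X\theta_0+\varepsilon$, with noise variance $\sigma^2$. The target is one coordinate $\theta_{0,a}$. Write

$$\Sigma=\mathbb E\,x_tx_t^{\mathsf T},\quad \Omega=\Sigma^{-1},\quad m_0=\Omega e_a,\quad s_0=\|\theta_0\|_0,\quad s_\Omega=\|m_0\|_0,\quad L=\log(q\vee n).$$

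The debiased LASSO [ZZ14, vdGBRD14, JM14] solves two programs, with $\mu=\tau\sqrt{L/n}$ for a large constant $\tau$:

$$\hat\theta^{\mathsf L}=\arg\min_\theta\ \frac1{2n}\|y-X\theta\|^2+\mu\|\theta\|_1,\qquad \hat m^{\mathsf L}=\arg\min_m\ \frac1{2n}\|Xm\|^2-m_a+\mu\|m\|_1 .$$

It returns the *offline* estimate

$$\hat\theta^{\mathsf{off}}_a=\hat\theta^{\mathsf L}_a+\frac1n\langle X\hat m^{\mathsf L},\,y-X\hat\theta^{\mathsf L}\rangle .\tag{2}$$

For independent Gaussian samples, one very sparse vector is enough. If $s_0=o(\sqrt n/L)$, no sparsity of $\Omega$ is needed [JM14]. If $s_\Omega=o(\sqrt n/L)$, then (2) or a variant of it tolerates nearly linear $s_0$ [JM18, BZ22], and root-$n$ inference is possible even for dense $\theta_0$ [BFZ22].

For time series, Deshpande, Javanmard and Mehrabi [DJM19] proved that (2) is valid when $\theta_0$ and the rows of $\Omega$ all have sparsity $o(\sqrt n/L)$. Their simulations suggested that it fails for denser $\Omega$. They proposed *online* debiasing, which uses predictable weights and is valid when $s_0\|\Omega\|_1=o(\sqrt n/L)$. Other treatments also restrict both regressions [CHHW21, ASW23], or the whole system [KKP21]. The dense regime studied in [LT26] has regressors independent of the noise. This leaves the following question.

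> *How much sparsity does serial dependence really cost?*

We answer it both for the standard estimator and for the problem itself.

| Estimator | Condition for a centered Gaussian limit |
|---|---|
| Offline [DJM19] | $\theta_0$ and all rows of $\Omega$ have sparsity $o(\sqrt n/L)$ |
| Online [DJM19] | $s_0\lVert\Omega\rVert_1=o(\sqrt n/L)$ |
| Offline (Section 3.1) | $s_0\wedge s_\Omega=o(\sqrt n/L)$ and $s_0\vee s_\Omega=o(\sqrt n)$; the second condition is sharp |
| Whitened (Section 3.2) | $s_0\wedge s_\Omega=o(\sqrt n/L)$ |

### 1.1 Two ways for offline debiasing to fail

Take $d=1$, $i=1$ and $a=2$. Unless specified below, the coordinates of $z_t$ are independent $\mathsf{AR}(1)$ series with coefficient $1/2$ and variance $1$. Let $\varepsilon_t,\varepsilon_t',\varepsilon_t''$ be further independent standard Gaussian white noises. Put $F_t=\beta\sum_{j=4}^{s+3}z_{t,j}$, where $\beta^2s\le1$.

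**Example 1 (many entries in the precision row).** Let

$$z_{t+1,1}=\varepsilon_t,\qquad z_{t,2}=\phi_t+F_t,\qquad \phi_{t+1}=\tfrac12\phi_t+\varepsilon_t+\varepsilon_t'.$$

The response is white noise, so $s_0=0$. Here $\langle m_0,z_t\rangle=\frac35(z_{t,2}-z_{t,1}-F_t)$, so $s_\Omega=s+2$.

**Example 2 (many entries in the coefficient row).** Let

$$z_{t+1,1}=F_t+\varepsilon_t,\qquad z_{t+1,3}=\varepsilon_t+\varepsilon_t',\qquad z_{t+1,2}=z_{t,3}+\varepsilon_t''.$$

Now $s_0=s$ and $m_0=e_2/3$, so $s_\Omega=1$.

Both processes are well-conditioned $\mathsf{VAR}(1)$ models with $\theta_{0,a}=0$. Nevertheless, Theorem 3.5 shows that (2) has a negative bias of order $s/n$ in both.

The cause is the same in each case. A LASSO with support $S$ acts locally as the projection $P_S$ onto the columns of $X_S$. When those columns are autocorrelated, $P_S$ has mass on its off-diagonals. It therefore pairs the noise at one time with covariates at later times.

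## 2 Whitened debiasing

Let $U$ be the cyclic shift on $\mathbb R^n$, so that $(Uv)_t=v_{t+1}$.

**Definition 2.1 (Lagged degrees of freedom).** For a vector $b$ with support $S$, set $\mathsf{df}_k(b)=\operatorname{tr}(P_SU^k)$.

Thus $\mathsf{df}_0(b)=|S|$ is the usual number of degrees of freedom. Also $\mathsf{df}_{-k}=\mathsf{df}_k$ and $|\mathsf{df}_k|\le|S|$.

We cancel these quantities by changing the quadratic loss. Let $K$ be of order $\log n$. For a symmetric sequence $h=(h_k)_{|k|\le K}$, put

$$H(h)=\sum_kh_kU^k,\qquad G=G(h)=I+H(h).$$

Draw $g\sim\mathsf N(0,I_n)$ independently of the data. Given a response $\xi\in\mathbb R^n$ and a vector $\nu\in\mathbb R^q$, define

$$b^\pm(h)=\arg\min_b\ \frac1{2n}(\xi\pm g-Xb)^{\mathsf T}G\,(\xi\pm g-Xb)-\langle\nu,b\rangle+\mu\|b\|_1,\tag{3}$$

$$D(h)=\frac{b^+(h)-b^-(h)}2,\qquad \Phi_k(h)=\frac1{2n}\big\langle (U^k+U^{-k})g,\ GXD(h)\big\rangle .\tag{4}$$

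The number $n\Phi_k(h)$ estimates the lagged degrees of freedom of the weighted program. Unlike $\mathsf{df}_k$, it is continuous in $h$ and in the data.

**Definition 2.2 (Whitened LASSO).** Start from $h=0$ and repeat $h\leftarrow\Phi(h)$ for $\lceil\log_2n\rceil$ steps. Return

$$\hat b=\tfrac12\big(b^+(h)+b^-(h)\big),\qquad \hat w=G(h)(\xi-X\hat b).$$

Let $(\hat\theta,\hat r)$ be the output for $(\xi,\nu)=(y,0)$. Let $(\hat m,-\hat u)$ be the output for $(\xi,\nu)=(0,e_a)$. Each program calibrates its own filter. The *whitened debiased estimator* is

$$\hat\theta^{\mathsf{wh}}_a=\hat\theta_a+\frac1n\langle\hat u,\hat r\rangle .\tag{5}$$

With high probability every program has a unique solution. Otherwise the estimator is set to zero.

**Comparison with earlier work.** Feedback bias in least squares is classical [Nic81, Sta99]. The closest work is that of Mikusheva and Sølvsten [MS23]. They treat least squares with $q<n$ and feedback over finitely many lags. They express the bias through off-diagonal traces of the projection, and they choose a filter that makes those traces vanish. We borrow that principle. The difficulty here is that the projection is selected by the data, correlates with the noise, and jumps as the filter changes.

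Stein's formula was applied to the debiased LASSO by Bellec and Zhang [BZ21, BZ22, BZ23]. Their degrees-of-freedom adjustment for independent data corresponds to the lag $k=0$. Estimating degrees of freedom by perturbing the response goes back to [Ye98, RBU08].

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\Omega\|_1$ is the largest $\ell_1$ norm of a column. The effective sparsity of a vector is

$$s_\mu(b)=\sum_j\min(1,b_j^2/\mu^2)\ \le\ \min\big(\|b\|_0,\ \|b\|_1/\mu,\ \|b\|^2/\mu^2\big).$$

Limits hold along every sequence of models satisfying the hypotheses. "With high probability" means with probability tending to one.

## 3 Debiasing for high-dimensional time series

The proofs use only the following properties.

**Assumption 3.1.** The process $\tilde x_t=(x_t,y_t)$ is centered, stationary and Gaussian. For fixed $C_0$ and $\rho\in(0,1)$,

$$\lambda_{\min}(\mathbb E\,\tilde x_t\tilde x_t^{\mathsf T})\ge1/C_0,\qquad \|\mathbb E\,\tilde x_{t+k}\tilde x_t^{\mathsf T}\|\le C_0\rho^{|k|}.$$

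Further, $\theta_0=\Omega\,\mathbb E x_ty_t$, $\varepsilon_t=y_t-\langle\theta_0,x_t\rangle$, and $L=o(\sqrt n)$.

By *the VAR model* we mean a causal stationary solution of (1), with $d$ fixed, under the spectral conditions of [DJM19]. These require that the eigenvalues of $\Sigma_\zeta$, and the singular values of $\mathcal A(\gamma)=I-\sum_\ell A^{(\ell)}\gamma^\ell$ on $|\gamma|=1$, stay away from $0$ and $\infty$.

Such a model satisfies the covariance bounds of Assumption 3.1. Its spectral density is bounded above and below. Moreover $\mathcal A^{-1}$ is bounded on a fixed annulus, so Cauchy's estimate gives geometric decay.

Throughout, $K=\lceil\log n/\log(1/\rho)\rceil$, and $\tau$ is any fixed constant above a threshold $\tau_0(C_0,\rho)$. Define

$$\kappa_k(m,\theta)=\mathbb E\big[\langle m,x_{t+k}\rangle(y_t-\langle\theta,x_t\rangle)\big],$$

$$W_n(m,\theta)=\frac1{\sqrt n}\sum_{t=1}^n\big\{\langle m,x_t\rangle(y_t-\langle\theta,x_t\rangle)-\kappa_0(m,\theta)\big\}.$$

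When $\kappa_k$ has a random argument, the expectation is computed first.

For each of the two estimators, Lemma A.3 gives bounded deterministic vectors $\bar m,\bar\theta$ around which its two fits concentrate. A dense vector need not be estimated consistently, so these may differ from $m_0,\theta_0$. Put $W_n=W_n(\bar m,\bar\theta)$ and $V_n=\operatorname{Var}W_n$.

**Proposition 3.2 (Noise term).** Under Assumption 3.1, $V_n=O(1)$, and $W_n\Rightarrow\mathsf N(0,V)$ along any subsequence on which $V_n\to V$. In the VAR model:

1. If $s_0L=o(n)$, then $\liminf V_n>0$ and $V_n\le\sigma^2\Omega_{aa}+o(1)$.
2. If $d=1$, then $\liminf V_n>0$ for every $\theta_0$.

### 3.1 The bias of offline debiasing

**Theorem 3.3 (Bias formula).** Suppose Assumption 3.1 holds and $s_0\wedge s_\Omega=o(\sqrt n/L)$. Then

$$\sqrt n(\hat\theta^{\mathsf{off}}_a-\theta_{0,a})=W_n-\frac{B_n}{\sqrt n}+o_P(1),$$

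where

$$B_n=\begin{cases}\displaystyle\sum_{|k|\le K}\kappa_k(\hat m^{\mathsf L},\theta_0)\,\mathsf{df}_k(\hat m^{\mathsf L})&\text{if }s_0\le s_\Omega,\\[3mm]\displaystyle\sum_{|k|\le K}\kappa_k(m_0,\hat\theta^{\mathsf L})\,\mathsf{df}_k(\hat\theta^{\mathsf L})&\text{if }s_0>s_\Omega.\end{cases}$$

The bias is thus governed by the *less* sparse of the two regressions, on which the theorem places no condition.

**Corollary 3.4 (Range of validity).** In Theorem 3.3, $B_n=O_P\big(s_\mu(\theta_0)\vee s_\mu(m_0)\big)$. In particular, the bias is negligible in either of these cases:

- $s_0\vee s_\Omega=o(\sqrt n)$;
- $s_0=o(\sqrt n/L)$ and $\|\Omega\|_1=o(\sqrt L)$.

For sparse $\theta_0$ and bounded $\|\Omega\|_1$, predictable weights are therefore asymptotically unnecessary. The next theorem shows that both thresholds are exact.

**Theorem 3.5 (Failure).** There are absolute constants $c_1,C_1,C_2>0$ with the following property. In Example 1 or 2, let $L=o(\sqrt n)$, $\beta=C_1\mu$, $s\to\infty$ and $s\le\min(p-3,\,c_1/\mu^2)$. Then, with high probability,

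$$s/40\le B_n\le C_2s .$$

Combined with Theorem 3.3, this has four consequences.

- If $\liminf s/\sqrt n>0$, the estimator has no centered Gaussian limit. If $s/\sqrt n\to\infty$, the usual test rejects the true null $\theta_{0,a}=0$ with probability tending to one.
- In Example 1, $\|\Omega\|_1\asymp1+s\mu$. Failure therefore begins at $\|\Omega\|_1\asymp\sqrt L$.
- For $s\asymp n/L$, the error has order $1/L$. In Example 1, the LASSO itself is exactly correct with high probability.
- In Example 2, the proof applies unchanged with $m_0$ in place of $\hat m^{\mathsf L}$. The weights are then predictable. Hence predictability alone does not remove feedback bias, and the known-covariance theorem of [JM18] does not extend to autoregressions.

### 3.2 Distributional characterization of whitened debiasing

**Theorem 3.6 (One sparse regression suffices).** Under Assumption 3.1, for all $s_0$ and $s_\Omega$,

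$$\hat\theta^{\mathsf{wh}}_a-\theta_{0,a}=O_P\Big(\frac1{\sqrt n}+\frac{(s_0\wedge s_\Omega)L}{n}\Big).$$

If $s_0\wedge s_\Omega=o(\sqrt n/L)$, then

$$\sqrt n(\hat\theta^{\mathsf{wh}}_a-\theta_{0,a})=W_n+o_P(1).$$

The estimator is not told which vector is sparse. In the VAR model with $s_0L=o(n)$, its asymptotic variance is at most $\sigma^2\Omega_{aa}$, the variance of least squares in fixed dimension.

**Remark 3.7 (Optimality).** An i.i.d. Gaussian regression $(x_t',y_t')$ is a $\mathsf{VAR}(1)$ with $z_t=(y_{t-1}',x_t')$, and the embedding preserves $s_0$ and $s_\Omega$. Lower bounds for independent data therefore apply.

Let $s_0\lesssim\min(p^\gamma,n/\log p)$ with $\gamma<1/2$. Over well-conditioned designs with $\|\Omega\|_1\le R$, where $R\ge2$, the minimax expected length of a confidence interval is at least of order

$$n^{-1/2}+\min\Big\{(s_0\wedge s_\Omega)\frac{\log p}n,\ R\sqrt{\frac{\log p}n}\Big\}.$$

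This is [JM18, Proposition 4.2], which builds on [CG17]. So for $p\ge n^{1+\epsilon}$, no method gives root-$n$ intervals once $s_0\wedge s_\Omega\gg\sqrt n/L$.

## 4 Statistical inference

For $u,v\in\mathbb R^n$, let $\hat\gamma_{uv}(k)=\langle u,U^kv\rangle/n$. With $J=\lceil\log\log n\rceil$, define

$$\hat V=\Big[\sum_{|k|\le J}\big\{\hat\gamma_{\hat u\hat u}(k)\hat\gamma_{\hat r\hat r}(k)+\hat\gamma_{\hat u\hat r}(k)\hat\gamma_{\hat u\hat r}(-k)\big\}\Big]_+ .$$

For the offline estimator, use $\hat u=X\hat m^{\mathsf L}$ and $\hat r=y-X\hat\theta^{\mathsf L}$.

**Corollary 4.1 (Confidence intervals).** Under Assumption 3.1, $\hat V-V_n\to0$ in probability for either estimator. If also $s_0\wedge s_\Omega=o(\sqrt n/L)$ and $\liminf V_n>0$, then

$$\sqrt{n/\hat V}\,(\hat\theta^{\mathsf{wh}}_a-\theta_{0,a})\Rightarrow\mathsf N(0,1).$$

Hence $\hat\theta^{\mathsf{wh}}_a\pm z_{1-\alpha/2}\sqrt{\hat V/n}$ has limiting coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the normal quantile. The corresponding $p$-value for $\theta_{0,a}=0$ is asymptotically uniform under the null.

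Proposition 3.2 gives conditions for $\liminf V_n>0$. Without them, replacing $\hat V$ by $\hat V\vee\epsilon$, for any fixed $\epsilon>0$, gives limiting coverage at least $1-\alpha$.

## 5 Implementation and extensions

### 5.1 Computation

The matrix $G$ is circulant, so (3) is a weighted LASSO after a discrete Fourier transform. Computing (5) takes $O(\log n)$ such convex programs. The calibration converges geometrically (Lemma A.4), and no sample is held out.

### 5.2 Serially correlated errors

Assumption 3.1 implies $\mathbb E\,x_t\varepsilon_t=0$, but it does not make $\varepsilon_t$ an innovation. Theorems 3.3 and 3.6 therefore also cover local projections at a fixed horizon, autoregressions with omitted lags or variables, and contemporaneous regressions. The martingale on which online debiasing relies is generally absent in these problems.

### 5.3 Concluding remarks

Stationary Gaussian dependence costs no sparsity, although the standard estimator pays a sharp price for it. The proofs rely on Gaussianity. The tuning constants depend on $C_0$ and $\rho$, and we have not studied their choice in finite samples. We also do not treat nonstationary data collection, such as the batched designs of [DJM19].

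## References

[ASW23] R. Adamek, S. Smeekes, I. Wilms. Lasso inference for high-dimensional time series. *J. Econometrics*, 2023.

[BFZ22] J. Bradic, J. Fan, Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.*, 2022.

[BM15] S. Basu, G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.

[BRT09] P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[BZ21] P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

[BZ22] P. Bellec, C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 2022.

[BZ23] P. Bellec, C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 2023.

[CG17] T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

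[CHHW21] V. Chernozhukov, W. Härdle, C. Huang, W. Wang. LASSO-driven inference in time and space. *Ann. Statist.*, 2021.

[DJM19] Y. Deshpande, A. Javanmard, M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

[JM14] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[JM18] A. Javanmard, A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 2018.

[KKP21] J. Krampe, J.-P. Kreiss, E. Paparoditis. Bootstrap based inference for sparse high-dimensional time series models. *Bernoulli*, 2021.

[LT26] S. Lahiry, D. Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476.

[LW12] P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

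[MS23] A. Mikusheva, M. Sølvsten. Linear regression with weak exogeneity. arXiv:2308.08958.

[Nic81] S. Nickell. Biases in dynamic models with fixed effects. *Econometrica*, 1981.

[RBU08] S. Ramani, T. Blu, M. Unser. Monte-Carlo SURE. *IEEE Trans. Image Process.*, 2008.

[Sta99] R. Stambaugh. Predictive regressions. *J. Financial Economics*, 1999.

[vdGBRD14] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 2014.

[Ye98] J. Ye. On measuring and correcting the effects of data mining and model selection. *JASA*, 1998.

[ZZ14] C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*, 2014.

## A Proofs of Section 3

### A.1 Technical preliminaries

Constants $c,C$ depend on $C_0$ and $\rho$ but **not on $\tau$**. We first fix $\tau$ large and then take $n$ large. Put $N=\mu^{-2}=n/(\tau^2L)$. Then

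$$NL/n=\tau^{-2},\qquad KN\le Cn/\tau^2,\qquad N=o(n),\qquad N/\sqrt n\to\infty.\tag{6}$$

We treat the two programs together, with $(\xi,\nu,b_0)$ equal to $(y,0,\theta_0)$ or $(0,e_a,m_0)$. In both cases $\|b_0\|\le C$ and $\mathbb E[x_t(\xi_t-\langle b_0,x_t\rangle)]+\nu=0$.

For $\varsigma\in\{0,+1,-1\}$, let $b^\varsigma(h)$ solve (3) with response $\xi^\varsigma=\xi+\varsigma g$. Put $r^\varsigma=\xi^\varsigma-Xb^\varsigma$ and $w^\varsigma=Gr^\varsigma$. The offline fits are the case $\varsigma=0$, $h=0$. We drop $\varsigma$ when it plays no role. The optimality condition is

$$\pi:=X^{\mathsf T}w/n+\nu\ \in\ \mu\,\partial\|b\|_1.\tag{7}$$

Write $(X,y,g)$ as a linear function of a standard Gaussian vector $\omega$, of which $g$ is one block. The autocovariances are summable, so this map has norm at most $C$ into Frobenius norm.

A *linear series* is a vector with entries $\eta_t=\langle v,(x_t,y_t,g_t)\rangle$, where $v$ is deterministic and bounded. For two such series and $|k|\le4K$, the Hanson–Wright inequality gives

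$$\mathbb P\big\{|\hat\gamma_{\eta\eta'}(k)-\mathbb E\eta_t\eta'_{t+k}|>C(\epsilon+1/n)\big\}\le2e^{-n\epsilon^2},\qquad0<\epsilon\le1.\tag{8}$$

The term $1/n$ accounts for the cyclic boundary.

Call $v\in\mathbb R^n$ *flat* if $\|H(\delta)v\|\le C\sqrt n\|\delta\|$ for every sequence $\delta$ supported on $|k|\le2K$. We have

$$\|H(\delta)v\|^2\le n\|\delta\|^2\sum_{|k|\le4K}|\hat\gamma_{vv}(k)|.$$

Since $K\sqrt{L/n}\to0$, (8) shows that a linear series is flat with probability at least $1-e^{-6L}$. Also $\|H(\delta)\|\le C\sqrt K\|\delta\|$. By (6), it follows that *a vector within distance $C\sqrt N$ of a flat vector is flat*.

Let $b_1$ be $b_0$ with its entries of size at most $\mu$ set to zero. There is an event $\mathcal E_0$, invariant under $g\mapsto-g$, with $\mathbb P(\mathcal E_0^c)\le e^{-3L}$, on which the following hold.

**(E1)** For all $v\in\mathbb R^q$,

$$\|v\|\le C\frac{\|Xv\|}{\sqrt n}+\frac C\tau\mu\|v\|_1,\qquad \frac{\|Xv\|}{\sqrt n}\le C\|v\|+\frac C\tau\mu\|v\|_1 .$$

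**(E2)** For each $\varsigma$, $\|\xi^\varsigma\|\le C\sqrt n$, and $\pi_0:=X^{\mathsf T}(\xi^\varsigma-Xb_0)/n+\nu$ satisfies $\|\pi_0\|_\infty\le\mu/4$. Also $\|X(b_0-b_1)\|\le C\sqrt n\|b_0-b_1\|$.

**(E3)** The vector $g$ is flat, and $\|X^{\mathsf T}H(\delta)g\|_\infty\le C\sqrt{nL}\,\|\delta\|$ for all $\delta$ supported on $|k|\le2K$.

For (E1), argue as in [BM15]. Let $E=X^{\mathsf T}X/n-\Sigma$ and $j=\lfloor cn/L\rfloor$. By (8) and a net, $|v^{\mathsf T}Ev|\le\epsilon:=1/(54C_0)$ for all $2j$-sparse unit vectors. Then [LW12, Lemma 12] gives $|v^{\mathsf T}Ev|\le27\epsilon(\|v\|^2+\|v\|_1^2/j)$ for all $v$.

Statement (E2) follows from (8) and a union bound. For (E3), condition on $X$ with all columns $X_j$ flat. The vector $(\langle X_j,U^kg\rangle)_{|k|\le2K}$ is then Gaussian with covariance at most $CnI$. Its squared norm is at most $Cn(K+L)\le CnL$ with probability at least $1-e^{-6L}$.

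We use the second-order Stein identity [BZ21]. For a Lipschitz vector field $F$,

$$\mathbb E\big(\langle\omega,F\rangle-\operatorname{div}F\big)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}\big[(\nabla F)^2\big].\tag{9}$$

By Kirszbraun's theorem followed by projection onto a ball, a bounded Lipschitz map on an event extends to the whole space with the same two bounds. Locally Lipschitz maps that agree on a set have equal gradients almost everywhere on it. Gradients on an event are understood in this sense.

### A.2 The LASSO with a possibly dense target

**Lemma A.1 (Size and stability).** On $\mathcal E_0$, let $\|h\|_1\le1/2$. Then $b=b^\varsigma(h)$ exists and is unique, and

$$\|b\|\le C,\qquad\|r\|\le C\sqrt n,\qquad\|b\|_0\le CN.$$

On any union of four such supports, $c\|v\|\le\|Xv\|/\sqrt n\le C\|v\|$. For two such inputs $(\omega,h)$ and $(\omega',h')$,

$$\sqrt n\|b-b'\|+\|r-r'\|\le C\big(\|\omega-\omega'\|+\|H(h-h')r'\|\big).\tag{10}$$

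*Proof.* We have $\frac12I\preceq G\preceq\frac32I$. By (E1) and $\|\nu\|\le1$, the objective is at least

$$\frac1{4n}\|\xi^\varsigma-Xb\|^2-C\frac{\|Xb\|}{\sqrt n}+\frac\mu2\|b\|_1.$$

So a minimizer exists. Comparison with $b=0$ gives $\|Xb\|/\sqrt n+\mu\|b\|_1\le C$. Then (E1) gives $\|b\|\le C$.

Let $S$ be the support of $b$. Pair (7) with $\operatorname{sign}(b)$ and use (E1):

$$\mu|S|\le C\sqrt{|S|}+(C/\tau)\mu|S|.$$

Thus $|S|\le CN$. On a union of four supports, $\mu\|v\|_1\le C\|v\|$, so (E1) gives the two-sided bound. All minimizers have the same fit $Xb$, so uniqueness follows.

Now let $v=b-b'$. Subdifferentials are monotone, so

$$0\le n\langle\pi-\pi',v\rangle=\langle Xv,G(r-r')\rangle+\langle Xv,(G-G')r'\rangle+\langle(X-X')v,G'r'\rangle.$$

Here $r-r'$ equals $-Xv$ plus a vector of norm at most $C\|\omega-\omega'\|$. Therefore

$$cn\|v\|^2\le C\sqrt n\|v\|\big(\|\omega-\omega'\|+\|(G-G')r'\|\big).$$

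This gives (10). ∎

The next lemma is a standard oracle bound; compare [BRT09].

**Lemma A.2 (Sparse targets).** On $\mathcal E_0$, let $b=b^\varsigma(0)$ and $s=s_\mu(b_0)$. Then

$$\|b-b_0\|^2\le Cs\mu^2,\quad\|b\|_0\le Cs,\quad\|b-b_0\|_1\le C\mu\|b_0\|_0,\quad\|Xb\|\le\|Xb_0\|.$$

*Proof.* Let $v=b-b_1$ and $f=X(b_0-b_1)$. Then $\|b_1\|_0\le s$, $\|b_0-b_1\|\le\mu\sqrt s\le C$, and $\pi-\pi_0=X^{\mathsf T}(f-Xv)/n$. By (7),

$$\langle\pi,v\rangle\ge\mu(\|b\|_1-\|b_1\|_1)\ge\mu\|v\|_1-2\mu\sqrt s\|v\|.$$

Combining this with (E1) and (E2) gives

$$\frac{\|Xv\|^2}n+\frac34\mu\|v\|_1\le C\mu\sqrt s\,\frac{\|Xv\|}{\sqrt n}+\frac C\tau\mu\|v\|_1.$$

Hence $\|Xv\|^2/n+\mu\|v\|_1+\|v\|^2\le Cs\mu^2$. The first and third claims follow, since $\|b_0-b_1\|_1\le\mu\|b_0\|_0$.

For the second claim, pair $\pi-\pi_0$ with $\operatorname{sign}(b)$ to get

$$\tfrac34\mu|S|\le C\mu\sqrt s\,\big(\sqrt{|S|}+\mu|S|/\tau\big).$$

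For the fourth, use $0\le\langle\pi-\pi_0,b\rangle=\langle X(b_0-b),Xb\rangle/n$. ∎

A LASSO concentrates even when it is inconsistent. The calibration needs the following bound without any logarithmic factor.

**Lemma A.3 (Concentration).** For each $\varsigma$ there is a deterministic $\bar b$ with $\|\bar b\|\le C$, the same for $\varsigma=+1$ and $\varsigma=-1$, such that the following holds. There is an event $\mathcal E\subset\mathcal E_0$, invariant under $g\mapsto-g$, with $\mathbb P(\mathcal E^c)\le C/n$. On it, $\bar r=\xi-X\bar b$ is flat and

$$\sqrt n\|b^\varsigma(0)-\bar b\|+\|X(b^\varsigma(0)-\bar b)\|\le C\sqrt N.\tag{11}$$

*Proof.* Extend $b^\varsigma(0)$ from $\mathcal E_0$ to a bounded $C/\sqrt n$-Lipschitz map. For $\varsigma=-1$, use the reflection in $g$ of the extension for $\varsigma=+1$. Let $\bar b$ be the mean of the extension, and let $v$ be the extension minus $\bar b$.

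The rank $\varrho$ of $\nabla v$ is at most $CN$ almost everywhere on $\mathcal E_0$, and at most $q$ elsewhere. Since $\|\nabla v\|_F^2\le C\varrho/n$, the Poincaré inequality gives $n\,\mathbb E\|v\|^2\le CN$.

Write $x_t=\Lambda_t\omega$, so that $\sum_t\Lambda_t^{\mathsf T}\Lambda_t\preceq CI$. Put $T_t=(\nabla v)\Lambda_t^{\mathsf T}$. Apply (9) to $F=\Lambda_t^{\mathsf T}v$, and use $(\operatorname{tr}T_t)^2\le\varrho\|T_t\|_F^2$:

$$\mathbb E\langle x_t,v\rangle^2\le C\,\mathbb E\|v\|^2+2\,\mathbb E\big[(1+\varrho)\|T_t\|_F^2\big].$$

Since $\sum_t\|T_t\|_F^2\le C\|\nabla v\|_F^2$, summing over $t$ gives

$$\mathbb E\|Xv\|^2\le CN+C\,\mathbb E\varrho^2/n\le CN.$$

By (10), the left side of (11) is $C$-Lipschitz on $\mathcal E_0$. By Markov's inequality, a Lipschitz extension of it has median at most $C\sqrt N$. Gaussian concentration gives (11) outside a further event of probability $e^{-N}$. Finally, $\bar r$ is a linear series, so it is flat with the required probability. ∎

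We write $\bar\theta$ and $\bar m$ for the vector $\bar b$ in the two programs. Lemmas A.2 and A.3 give

$$\|\bar b-b_0\|\le C\mu\sqrt{s_\mu(b_0)}+o(1).\tag{12}$$

### A.3 Convergence of the calibration

**Lemma A.4.** On $\mathcal E$, the map $\Phi$ is a $\frac12$-contraction of a ball $\{\|h\|\le C\sqrt{N/n}\}$ of symmetric sequences into itself. At its fixed point $h_*$:

1. The vectors $r^\pm$ are flat, and $\sqrt n\|b^\pm-\bar b\|+\|w^\pm-\bar r\mp g\|\le C\sqrt N$.
2. The maps $\sqrt n\,h_*$, $\sqrt n\,b^\pm$ and $w^\pm$ are $C\sqrt K$-Lipschitz in $\omega\in\mathcal E$. Also $D(h_*)$ is odd in $g$.
3. $\|h_*\|\le C\mu^2\|b_0\|_0$ and $\|b^\pm-b_0\|_1\le C\mu\|b_0\|_0$.

*Proof.* For symmetric $\delta$,

$$\langle\delta,\Phi(h)\rangle=\frac1n\langle H(\delta)g,\,GXD(h)\rangle.$$

By (11), $\|XD(0)\|\le C\sqrt N$. Since $g$ is flat, $\|\Phi(0)\|\le R/2$ for a deterministic $R=C\sqrt{N/n}$. On the ball of radius $R$, (6) gives $\|h\|_1\le C/\tau\le1/2$.

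By (11), $r^\pm(0)$ is flat. Applying (10) with $h'=0$ gives

$$\sqrt n\|b^\pm(h)-b^\pm(0)\|+\|r^\pm(h)-r^\pm(0)\|\le C\sqrt n\|h\|\le C\sqrt N .$$

So throughout the ball, $r^\pm(h)$ is flat and $\|XD(h)\|\le C\sqrt N$. Also $\|w^\pm-r^\pm\|=\|H(h)r^\pm\|\le C\sqrt N$, which gives claim 1.

For $h,h'$ in the ball, (10) now yields $\|b^\pm(h)-b^\pm(h')\|\le C\|h-h'\|$. The supports have size at most $CN$, so

$$\|b^\pm(h)-b^\pm(h')\|_1\le C\sqrt N\|h-h'\|.\tag{13}$$

For $\|\delta\|=1$, write

$$n\langle\delta,\Phi(h)-\Phi(h')\rangle=\langle X^{\mathsf T}GH(\delta)g,\,D(h)-D(h')\rangle+\langle H(\delta)g,\,H(h-h')XD(h')\rangle.$$

Here $GH(\delta)=H(\delta')$, where $\delta'$ is supported on $|k|\le2K$ and $\|\delta'\|\le3/2$. By (E3) and (13), the first term is at most $C\sqrt{nLN}\|h-h'\|$. The second is at most $C\sqrt{nKN}\|h-h'\|$. By (6),

$$\|\Phi(h)-\Phi(h')\|\le\frac C\tau\|h-h'\|\le\frac12\|h-h'\|.$$

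Together with $\|\Phi(0)\|\le R/2$, this shows that $\Phi$ maps the ball into itself.

At fixed $h$, each $\Phi_k$ is $C/\sqrt n$-Lipschitz in $\omega$, by (10). The fixed point is therefore $C\sqrt{K/n}$-Lipschitz. The other Lipschitz bounds follow from (10) and flatness. Changing the sign of $g$ exchanges $b^+$ and $b^-$ and leaves $\Phi$ unchanged. This proves claim 2.

Finally, (E3) and Lemma A.2 give

$$\|h_*\|\le2\|\Phi(0)\|\le C\sqrt{L/n}\,\|D(0)\|_1\le C\mu^2\|b_0\|_0.$$

With (13) and Lemma A.2, this proves claim 3. ∎

After $\lceil\log_2n\rceil$ steps, $\|h-h_*\|\le1/n$. Replacing $h$ by $h_*$ changes $\hat b$ and $\hat w/\sqrt n$ by $O(1/n)$. We may therefore analyze the estimator at $h_*$.

### A.4 A Stein expansion of the residual

Let $\eta$ be a linear series of $(x_t,y_t)$ alone. Put

$$\psi_k(b)=\mathbb E\big[\eta_t(\xi_{t+k}-\langle b,x_{t+k}\rangle)\big],\qquad\gamma_k=\mathbb E[\eta_tx_{t+k}].$$

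For bounded $b$, we have $|\psi_k(b)|+\|\gamma_k\|\le C\rho^{|k|}$. For a solution with support $S$, define

$$Q=X_S^{\mathsf T}GX_S,\qquad\Pi=GX_SQ^{-1}X_S^{\mathsf T}G,\qquad M=G-\Pi .$$

Then $0\preceq\Pi\preceq G$ and $\operatorname{rank}\Pi\le CN$. When $h=0$, we have $\Pi=P_S$.

**Lemma A.5.** Let $(\varsigma,h)$ be $(0,0)$ or $(\pm1,h_*)$. Then

$$\langle\eta,w\rangle=\langle\eta,\bar r+\varsigma g\rangle-n\psi_0(\bar b)+\sum_{|k|\le K}\psi_k(b)\operatorname{tr}(MU^k)+O_P(\sqrt N).\tag{14}$$

*Proof.* We first localize (9). Let $f:\mathcal E\to\mathbb R^n$ be $C\sqrt K$-Lipschitz, with $\|f\|^2+\|\nabla f\|_F^2\le CN$. Off $\mathcal E$, its extension satisfies $\|\nabla f\|_F^2\le CKn$, and $\mathbb P(\mathcal E^c)\le C/n$. For any deterministic $\Lambda$ with $\|\Lambda\|\le C$, applying (9) to $\Lambda^{\mathsf T}f$ therefore gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big(\langle\Lambda\omega,f\rangle-\operatorname{tr}(\nabla f\,\Lambda^{\mathsf T})\big)^2\Big]\le CN.\tag{15}$$

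*The gradient.* Partition $\mathcal E$ according to the sign pattern of $b$. On each piece $X_S^{\mathsf T}w$ is constant, by (7). This equation expresses $b_S$ as a smooth function of $(\omega,h)$. Differentiating it gives, almost everywhere on $\mathcal E$,

$$dw=M(d\xi^\varsigma-dX\,b)\;-\;GX_SQ^{-1}(dX_S)^{\mathsf T}w\;+\;MG^{-1}H(dh)\,r.\tag{16}$$

As linear maps of $d\omega$, the second term has rank at most $CN$ and norm at most $C$. The third has rank at most $K+1$ and norm at most $C\sqrt K$, by Lemma A.4.

Take $f^\varsigma=w-\bar r-\varsigma g$. By Lemmas A.1, A.3 and A.4, it is $C\sqrt K$-Lipschitz and $\|f^\varsigma\|^2\le CN$. Its differential is

$$(M-I)(d\xi^\varsigma-dX\,b)-dX\,(b-\bar b)$$

plus the last two terms of (16). Hence

$$\|\nabla f^\varsigma\|_F^2\le C\big(n\|h\|^2+\|\Pi\|_F^2+n\|b-\bar b\|^2+N+K^2\big)\le CN.$$

So (15) applies, with $\Lambda$ defined by $\eta=\Lambda\omega$.

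*The trace.* It equals $\sum_t\partial_tf^\varsigma_t$, where $\partial_t$ is the derivative along the $t$-th row of $\Lambda$. On a linear function of $\omega$, the operator $\partial_t$ returns its covariance with $\eta_t$. The contributions are as follows.

- The term $-\bar r-\varsigma g$ contributes $-n\psi_0(\bar b)$.
- The first term of (16) contributes $\sum_{t,t'}M_{tt'}\psi_{t'-t}(b)$. Truncating at lag $K$ costs at most $Cn\rho^K\le C$. Passing to cyclic diagonals costs at most $C\sum_k|k|\rho^{|k|}\le C$. What remains is the sum in (14).
- The second term contributes $-\sum_k\sum_t(GX_SQ^{-1}\gamma_{k,S})_t\,w_{t+k}$, over $1\le t,t+k\le n$. Its size is at most $\sum_k\|GX_SQ^{-1}\|\|\gamma_k\|\|w\|\le C$.
- The third term contributes at most $CK^{3/2}=o(\sqrt N)$.

This proves (14). ∎

The next proposition is the purpose of the calibration. Up to centered noise, the whitened residual correlates with $\eta$ as a residual computed on fresh data would.

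**Proposition A.6.** The output of the whitened LASSO satisfies

$$\langle\eta,\hat w\rangle=n\psi_0(\hat b)+\big\{\langle\eta,\bar r\rangle-n\psi_0(\bar b)\big\}+O_P(\sqrt N).\tag{17}$$

*Proof.* Write $h=h_*$ and $d_k^\pm=\operatorname{tr}(\Pi^\pm U^k)$. Then $|d_k^\pm|\le CN$, and

$$\operatorname{tr}(M^\pm U^k)=n\mathbf 1_{k=0}+nh_k-d_k^\pm,\qquad\psi_k(b^\pm)=\psi_k(\hat b)\mp\langle\gamma_k,D\rangle.$$

Average (14) over the two signs. The result is (17) with the additional terms

$$\sum_{|k|\le K}\psi_k(\hat b)\Big(nh_k-\frac{d_k^++d_k^-}2\Big)+\frac12\sum_{|k|\le K}\langle\gamma_k,D\rangle(d_k^+-d_k^-).\tag{18}$$

For the first sum, put

$$f=GXD=H(h)g-\tfrac12(f^+-f^-).$$

The maps $f^\pm$ satisfy the hypotheses of (15), as shown above. So does $H(h)g$, because $g$ is flat and its differential $H(h)dg+H(dh)g$ has squared Frobenius norm at most $C(n\|h\|^2+K^2)$.

By (16), the Jacobian of $f$ in $g$ is $\frac12(\Pi^++\Pi^-)$ plus a matrix of rank at most $K+1$ and norm at most $C\sqrt K$. Apply (15) with $\Lambda\omega=\frac12(U^k+U^{-k})g$. The fixed-point equation says that $\langle\Lambda\omega,f\rangle=nh_k$. Thus, uniformly in $k$,

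$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(nh_k-\frac{d_k^++d_k^-}2\Big)^2\Big]\le CN.$$

Since $|\psi_k(\hat b)|\le C\rho^{|k|}$, the first sum in (18) is $O_P(\sqrt N)$.

For the second sum, $\langle\gamma_k,D\rangle$ is odd in $g$ and $C\rho^{|k|}\sqrt{K/n}$-Lipschitz. Antisymmetrizing an extension gives one with mean zero. The Poincaré inequality then gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}|\langle\gamma_k,D\rangle|\big]\le C\rho^{|k|}\sqrt{K/n}.$$

So the second sum is $O_P(N\sqrt{K/n})$, which is $O_P(\sqrt N)$ by (6). ∎

### A.5 Proof of Proposition 3.2

For bounded deterministic arguments, $W_n(m,\theta)$ is a centered quadratic form in $\omega$. Its symmetric matrix has rank at most $2n$ and norm at most $C/\sqrt n$. So $V_n\le C$, and diagonalization followed by Lindeberg's theorem gives the Gaussian limit. The same representation gives

$$\operatorname{Var}\big(W_n(m,\theta)-W_n(m',\theta')\big)\le C\big(\|m-m'\|+\|\theta-\theta'\|\big)^2.\tag{19}$$

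Let $m=b^\varsigma(0)$ in the program with $\nu=e_a$. By (8) and (11),

$$\bar m^{\mathsf T}\Sigma\bar m=\|Xm\|^2/n+o_P(1).$$

Lemma A.2 bounds the right side by $\Omega_{aa}+o_P(1)$. By (7) and (E3), $\langle X_a,Xm\rangle/n\to1$, so $\|Xm\|^2/n\ge c$. Hence, for large $n$,

$$c\le\bar m^{\mathsf T}\Sigma\bar m\le\Omega_{aa}+o(1).$$

Suppose $s_0L=o(n)$. Then $\|\bar\theta-\theta_0\|\to0$ by (12). In the VAR model, $W_n(\bar m,\theta_0)$ is a martingale sum with variance $\sigma^2\bar m^{\mathsf T}\Sigma\bar m$. Claim 1 follows from (19).

Suppose $d=1$. Then $\sqrt n\,W_n$ is a centered quadratic form in $(z_1,\dots,z_{n+1})$, whose covariance is at least $cI$. The $(t,t+1)$ blocks of its symmetric matrix equal $\frac12\bar me_i^{\mathsf T}$. Therefore $V_n\ge c\|\bar m\|^2$, which proves claim 2. ∎

### A.6 Proof of Theorems 3.3 and 3.6 and Corollary 3.4

We treat both estimators at once. Write $\tilde\theta_a$ for either one, and $\hat\theta,\hat m,\hat u,\hat r$ for its ingredients. By (7), averaged over the two signs in the whitened case,

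$$\|X^{\mathsf T}\hat u/n-e_a\|_\infty\le\mu,\qquad\|X^{\mathsf T}\hat r/n\|_\infty\le\mu .$$

Also $\|\hat u\|+\|\hat r\|\le C\sqrt n$. Lemmas A.2 and A.4 give

$$\|\hat\theta-\theta_0\|_1\le Cs_0\mu,\qquad\|\hat r-(y-X\hat\theta)\|\le C\sqrt n\,s_0\mu^2,$$

$$\|\hat m-m_0\|_1\le Cs_\Omega\mu,\qquad\|\hat u-X\hat m\|\le C\sqrt n\,s_\Omega\mu^2 .$$

Hölder's inequality now yields two decompositions:

$$n(\tilde\theta_a-\theta_{0,a})=\langle\varepsilon,\hat u\rangle+O(s_0L),\tag{20}$$

$$n(\tilde\theta_a-\theta_{0,a})=n(\hat\theta_a-\theta_{0,a})+\langle Xm_0,\hat r\rangle+O(s_\Omega L).\tag{21}$$

If $s_0\le s_\Omega$, use (20) with $\eta=\varepsilon$ and the program $(\xi,\nu)=(0,e_a)$. Its residual is $-\hat u$. Here $\psi_k(m)=-\kappa_k(m,\theta_0)$ and $\psi_0\equiv0$.

If $s_0>s_\Omega$, use (21) with $\eta=Xm_0$ and the program $(\xi,\nu)=(y,0)$. Here $\psi_k(\theta)=\kappa_{-k}(m_0,\theta)$. In particular $n\psi_0(\hat\theta)=n(\theta_{0,a}-\hat\theta_a)$, which cancels the first term of (21).

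Let $W_n'$ be $W_n(\bar m,\theta_0)$ in the first case and $W_n(m_0,\bar\theta)$ in the second. For the offline fits, $\operatorname{tr}(MU^k)=n\mathbf 1_{k=0}-\mathsf{df}_k$. So (14) gives

$$\sqrt n(\hat\theta_a^{\mathsf{off}}-\theta_{0,a})=W_n'-\frac{B_n}{\sqrt n}+O_P\Big(\frac1{\sqrt L}+\frac{(s_0\wedge s_\Omega)L}{\sqrt n}\Big).$$

For the whitened fits, (17) gives the same expansion without $B_n$. Since $W_n'=O_P(1)$, this proves the rate in Theorem 3.6.

If $s_0\wedge s_\Omega=o(\sqrt n/L)$, the remainder is $o_P(1)$. Moreover $W_n'-W_n=o_P(1)$, by (12) and (19). This proves both theorems.

Corollary 3.4 follows from $|\kappa_k|\le C\rho^{|k|}$, from $|\mathsf{df}_k|\le|S|$, and from the support bound in Lemma A.2. ∎

### A.7 Proof of Theorem 3.5

When $\beta^2s\le1$, both examples satisfy Assumption 3.1 with $\rho=1/2$ and an absolute $C_0$. Let $(b,b_0)$ be $(\hat m^{\mathsf L},m_0)$ in Example 1 and $(\hat\theta^{\mathsf L},\theta_0)$ in Example 2. Let $S$ be the support of $b$.

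*Support size.* Lemma A.2 gives $|S|\le Cs$ and $\|b-b_0\|^2\le Cs\mu^2$. The vector $b_0$ has at least $s$ entries of size at least $\frac35C_1\mu$. For large $C_1$, at most $s/2$ of them lie outside $S$. So $s/2\le|S|\le Cs$. We take $c_1\le C_1^{-2}$, which ensures $\beta^2s\le1$.

*Lagged degrees of freedom.* Let $\Gamma_k=\mathbb E\,x_tx_{t+k}^{\mathsf T}$. Apply (8), a net, and a union bound over all supports of size at most $Cs$ and all $|k|\le K$. With high probability,

$$\|X_S^{\mathsf T}U^kX_S/n-(\Gamma_k)_{SS}\|\le C\mu\sqrt s .$$

For $k\ge0$, we have $\Gamma_k^{\mathsf T}=A^k\Sigma$, where $A=A^{(1)}$. The matrix $A^k-2^{-k}I$ has bounded norm and at most three nonzero rows. Hence

$$\mathsf{df}_k(b)=\operatorname{tr}\big[(X_S^{\mathsf T}X_S)^{-1}X_S^{\mathsf T}U^kX_S\big]=|S|\big(2^{-|k|}+O(\mu\sqrt s)\big)+O(1).$$

*Feedback.* In Example 1, $\kappa_k(m_0,\theta_0)=\frac35\,2^{1-k}$ for $k\ge2$, and it vanishes otherwise. In Example 2, it equals $\frac13$ for $k=2$, and it vanishes otherwise. So

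$$\varkappa:=\sum_k2^{-|k|}\kappa_k(m_0,\theta_0)$$

equals $\frac1{10}$ in Example 1 and $\frac1{12}$ in Example 2. Replacing $b_0$ by $b$ changes $\kappa_k$ by at most $C2^{-|k|}\mu\sqrt s$. Therefore

$$B_n=|S|\big(\varkappa+O(\mu\sqrt s)\big)+O(1),$$

with absolute implied constants. Since $\mu\sqrt s\le\sqrt{c_1}$, the claim follows for small $c_1$. ∎

## B Proofs of Section 4

*Proof of Corollary 4.1.* Put $\bar u=X\bar m$ and $\bar r=y-X\bar\theta$. By Lemmas A.3 and A.4, with high probability,

$$\|\hat u-\bar u\|+\|\hat r-\bar r\|\le C\sqrt N .$$

Together with (8), this shows that the sample covariances in $\hat V$ differ from the population covariances $\gamma_{\bar u\bar u},\gamma_{\bar r\bar r},\gamma_{\bar u\bar r}$ by $O_P(L^{-1/2})$, uniformly in $|k|\le J$. By Isserlis' formula,

$$V_n=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\big\{\gamma_{\bar u\bar u}(k)\gamma_{\bar r\bar r}(k)+\gamma_{\bar u\bar r}(k)\gamma_{\bar u\bar r}(-k)\big\}.$$

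Hence

$$|\hat V-V_n|=O_P\big(JL^{-1/2}+\rho^{2J}+n^{-1}\big)=o_P(1).$$

The normal limit follows from Theorem 3.6, Proposition 3.2 and Slutsky's lemma, applied along subsequences on which $V_n$ converges. ∎
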